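\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[dvipsnames]{xcolor}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=MidnightBlue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\prn}[1]{\left(#1\right)}
\newcommand{\brc}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\gS}{\mathcal S}
\newcommand{\gF}{\mathcal F}
\newcommand{\be}{\bm e}
\newcommand{\bI}{\bm I}
\newcommand{\bP}{\bm P}
\newcommand{\bQ}{\bm Q}
\newcommand{\bV}{\bm V}
\newcommand{\bDelta}{\bm\Delta}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bnu}{\bm\nu}
\newcommand{\bone}{\bm 1}
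\newcommand{\mumin}{\mu_{\min}}
\newcommand{\hstar}{\mathfrak h_\star}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Near-Minimax Rate for\\
Asynchronous TD Learning with Markovian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Peng's last-iterate guarantee for
importance-weighted temporal-difference (TD) learning along one Markov
trajectory. The guarantee says that
\[
\widetilde O\prn{\frac{\varrho H^3}{\mumin\varepsilon^2}+\hstar}
\]
transitions suffice for sup-norm accuracy $\varepsilon\in(0,1]$ with high
probability. Here $H$ is the effective horizon, $\varrho$ bounds the
importance ratios, $\mumin$ is the least stationary probability of the
behavior chain, and $\hstar$ is the maximal mean hitting time of its time
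reversal. The chain need only be irreducible.
We track the mean of a convex function of one error coordinate,
conditioned on the current state. These means satisfy three one-step
inequalities, and a maximum principle then controls noise and initial error
together. The proof uses no martingale concentration, Poisson correction of
the noise, random matrix products, or auxiliary particle.
It recovers the theorem with its original logarithms and constants, and
permits a larger step size. The same maximum principle also proves the
time-uniform guarantee for decreasing step sizes.
\end{abstract}

\section{Introduction}
\label{Section:intro}
Temporal-difference (TD) learning \citep{sutton1988learning} estimates the
value function of a policy from a stream of transitions, correcting one
entry of a table at a time. When the stream is a single trajectory, the
accuracy of the table depends on the effective horizon $H=(1-\gamma)^{-1}$,
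on the frequency $\mumin$ of the rarest state, and on how long the
trajectory takes to travel between states. If the data come from another
policy, it also depends on a bound $\varrho$ on the importance ratios.

\citet[Theorem~3.1]{peng2026td} proved that the last iterate is
$\varepsilon$-accurate in sup norm, with high probability, after
\begin{equation}\label{eq:intro_rate}
\widetilde O\prn{\frac{\varrho H^3}{\mumin\varepsilon^2}+\hstar}
\end{equation}
transitions, where $\hstar$ is the maximal mean hitting time of the reversed
behavior chain and $\widetilde O$ hides logarithms. That paper also gives
matching lower bounds on specified parameter classes.
Its proof of \eqref{eq:intro_rate} unrolls the recursion into a noise sum and
a propagated initial error. The coefficients of the noise depend on later
observations, and each of the two terms needs its own analysis along the
reversed trajectory.

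We prove the same theorem without unrolling the recursion. Let
$\Delta_t(i)$ be the error at state $i$. Up to a small shift of the argument,
we study the $d\times d$ array
\[
f_t(i,x)=\E\bigl[\phi(\Delta_t(i))\bigm|S_t=x\bigr],
\]
where $d$ is the number of states and $\phi$ is an exponential continued
along its tangent beyond $\varepsilon$. The exponential part gives a
logarithmic dependence on the confidence level. The linear part keeps
$f_0$ polynomially bounded, so the initial error needs no separate treatment.

Three observations control this array. First, the update preserves order,
so $f_t$ decreases in $t$ if the chain is stationary and the table starts at
its largest possible value. Second, coordinate $i$ is frozen between visits
to $i$, which bounds the entries with $x\ne i$. Third, the noise at a visit is
centered given the past, so Jensen's inequality and a Taylor expansion bound
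the entries with $x=i$. Averaging over a block of time and applying a maximum
principle shows that $\max f_t$ drops by a factor of three per block, up to
a small additive term. Markov's inequality finishes the proof.

\subsection{Related work}

\paragraph{Comparison with existing proofs.}
For on-policy TD learning along a trajectory, \citet{li2024q} obtain a
statistical term of order $H^4$, and \citet{li2022async} obtain $H^3$ using
variance reduction. The only earlier proof of \eqref{eq:intro_rate} that we
know is in \citet[Sections~5--6 and Appendices~A--D]{peng2026td}.
Table~\ref{table:comparison} lists its steps and their replacements.
The subsequent analysis of Q-learning by \citet{peng2026q} treats the noise
by deterministic envelopes. It retains the particle argument and has a
statistical term of order $H^4$.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of the constant-step theorem.}
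\label{table:comparison}
\begin{tabular}{@{}p{0.53\linewidth}p{0.42\linewidth}@{}}
\toprule
\citet{peng2026td} & This paper\\
\midrule
Reversal of the marked path, anchored Poisson equation, reverse martingale
 & Shift the visited coordinate by the largest possible update\\[3pt]
Two energy estimates, Khasminskii's lemma, Freedman's inequality
 & Jensen's inequality and Taylor's formula for one update\\[3pt]
Particle representation, law of a return excursion, finiteness and
equations of the lifetime
 & Monotonicity in time and a maximum principle for the same array\\[3pt]
Variance of the discounted return
 & Convexity of the square\\[3pt]
Hitting-cost compensation, derived from the fundamental matrix
 & Retained, derived from adjointness\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Hitting times.}
The reversal identity in Lemma~\ref{lemma:hitting} is classical
\citep{beveridge2010exit}. The idea of using it to cancel successive hitting
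costs, so that $\hstar$ is not multiplied by $H$, is due to
\citet[Corollary~6.3 and Lemma~6.4]{peng2026td}.
Lemma~\ref{lemma:maximum} applies that cancellation to an arbitrary array
satisfying two inequalities. The change of initial distribution in
Lemma~\ref{lemma:reduction} and the exponent $p$ in
Appendix~\ref{Appendix:decay} also follow that paper.

\paragraph{Monotonicity.}
Starting a monotone random recursion from an extreme point is the device of
\citet{loynes1962} and \citet{propp1996}. Order comparisons are used for
Q-learning by \citet{wainwright2019} and by \citet{peng2026q}, who also
considers the runs started from $\bm0$ and $H\bone$. Here monotonicity serves
to bound the last iterate by a time average.

\paragraph{Moment and drift methods.}
\citet{hu2019} and \citet{huo2022} analyze linear stochastic approximation
through moments indexed by the current state, the latter using the reverse
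kernel. Exponential test functions are standard in drift analysis
\citep{hajek1982} and are applied to contractive recursions by
\citet{chen2023}. Lemma~\ref{lemma:variance} is a form of the known bound on
accumulated Bellman variance \citep{sobel1982,azar2013}; a related algebraic
proof appears in \citet[Lemma~4.1]{peng2026q}.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*,itemsep=3pt,topsep=4pt]
\item We give a self-contained proof of \citet[Theorem~3.1]{peng2026td}
under the same assumptions. The constant $1024$ in its step size can be
replaced by any number at least $6$.
\item With a change of test function and averaging weights, we also recover
the decreasing-step result \citep[Theorem~3.4]{peng2026td}.
\end{enumerate}

\subsection{Organization}
Section~\ref{Section:setup} fixes notation, and
Section~\ref{Section:results} states the two guarantees.
Sections~\ref{Section:onestep} and~\ref{Section:maximum} contain the entire
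proof of the main theorem. Appendix~\ref{Appendix:decay} is needed only for
decreasing steps. No proof invokes a result from the works cited above.

\section{Problem Formulation}
\label{Section:setup}
\subsection{Markov decision process and policies}

The state space is $\gS=[d]$ and the action space is finite. Let $\gF_t$ be
generated by the initial estimate and all observations up to and including
$S_t$. Given $\gF_t$, the action $A_t$ is drawn from a behavior policy
$b(\cdot\mid S_t)$, and then the pair $(R_t,S_{t+1})$ is drawn from a fixed
joint kernel $\mathcal P(\cdot\mid S_t,A_t)$. We evaluate a target policy
$\pi$ with discount $\gamma\in(0,1)$, and write $H\coloneqq(1-\gamma)^{-1}$.
Vectors and arrays are compared entrywise.

\begin{assumption}[Rewards, coverage, and initialization]
\label{assumption:bounded}
Rewards lie in $[0,1]$, and the initial estimate $\bV_0$ lies in $[0,H]^d$.
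The law $\bnu$ of $S_0$ is arbitrary. We have $b(a\mid s)>0$ whenever
$\pi(a\mid s)>0$, and
$W_t\coloneqq\pi(A_t\mid S_t)/b(A_t\mid S_t)\leq\varrho$ for some
$\varrho\geq1$.
\end{assumption}

Let $\bP$ and $\bQ$ be the state transition matrices under $b$ and $\pi$.
On $\{S_t=i\}$,
\begin{equation}\label{eq:weights}
\E[W_t\mid\gF_t]=1,\qquad
\E[W_t\ind_{\{S_{t+1}=j\}}\mid\gF_t]=Q(i,j)\leq\varrho P(i,j).
\end{equation}
The value function $V^\pi(i)\coloneqq\E_i^\pi\sum_{t\geq0}\gamma^tR_t$ takes
values in $[0,H]$.

\subsection{State chain and hitting times}

\begin{assumption}[State chain]\label{assumption:chain}
$\bP$ is irreducible.
\end{assumption}

Let $\bmu$ be its stationary distribution, $\mumin\coloneqq\min_i\mu(i)$, and
$P^\star(x,y)\coloneqq\mu(y)P(y,x)/\mu(x)$. The reverse kernel $\bP^\star$ is
also irreducible with stationary distribution $\bmu$. Write $h_i(x)$ and
$h_i^\star(x)$ for the mean time to reach $i$ from $x$ under $\bP$ and
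$\bP^\star$, with $h_i(i)=h_i^\star(i)=0$, and set
\[
\hstar\coloneqq\max_{i,x}h_i^\star(x)<\infty.
\]

\subsection{Asynchronous TD learning and its error}

For deterministic steps $0<\eta_t\leq1/\varrho$, the algorithm sets
\begin{equation}\label{eq:update}
V_{t+1}(S_t)=(1-\eta_tW_t)V_t(S_t)
 +\eta_tW_t\bigl(R_t+\gamma V_t(S_{t+1})\bigr)
\end{equation}
and leaves the other coordinates unchanged. The coefficients are
nonnegative and $1+\gamma H=H$, so the map $\bV_t\mapsto\bV_{t+1}$ preserves
both the entrywise order and the box $[0,H]^d$. Define
\[
\bDelta_t\coloneqq\bV_t-\bV^\pi,\qquad
\xi_t\coloneqq R_t+\gamma V^\pi(S_{t+1})-V^\pi(S_t)\in[-H,H].
\]
On $\{S_t=i\}$, the update and the Bellman equation give
\begin{gather}
\Delta_{t+1}(i)=(1-\eta_tW_t)\Delta_t(i)
 +\eta_tW_t\bigl(\xi_t+\gamma\Delta_t(S_{t+1})\bigr),
 \label{eq:error}\\
\E[W_t\xi_t\mid\gF_t]=0,\qquad
\E[W_t\xi_t^2\mid\gF_t]\eqqcolon\sigma^2(i).
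 \label{eq:noise}
\end{gather}

\section{Main Results}
\label{Section:results}
\subsection{Constant step size}

\begin{theorem}[Last iterate with a constant step size]\label{theorem:main}
Suppose Assumptions~\ref{assumption:bounded} and~\ref{assumption:chain} hold.
For $0<\varepsilon\leq1$ and $0<\delta<1$, let
\begin{gather*}
L\coloneqq\log\frac{8d}{\delta\mumin},\qquad
0<\eta\leq\frac{\varepsilon^2}{6\varrho H^2L^2},\\
n\coloneqq\left\lceil8\prn{\frac H{\eta\mumin}+\hstar}\right\rceil,\qquad
k\coloneqq\left\lceil\log_2\frac{4dH}{\delta\varepsilon\mumin}\right\rceil.
\end{gather*}
If $\eta_t\equiv\eta$, then for each deterministic integer $T\geq nk$,
\[
\PB_{\bnu}\prn{\norm{\bV_T-\bV^\pi}_\infty\leq\varepsilon}\geq1-\delta.
\]
\end{theorem}

The choice $\eta=\varepsilon^2/(1024\varrho H^2L^2)$ gives exactly
\citet[Theorem~3.1]{peng2026td}, where $n$ is called $b_{\mathrm{blk}}$.
For this choice $nk$ has the order \eqref{eq:intro_rate}.

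\subsection{Decreasing step sizes}

\begin{theorem}[Time-uniform bound with decreasing step sizes]
\label{theorem:decay}
Suppose Assumptions~\ref{assumption:bounded} and~\ref{assumption:chain} hold.
For $0<\delta<1$, let
\[
\overline L_t\coloneqq\log\frac{16d\varrho H(t+8)}{\mumin},\qquad
L_t\coloneqq\overline L_t+\log\frac1\delta,\qquad
\eta_t\coloneqq\min\brc{\frac1{\varrho H},
 \frac{4096H\overline L_t}{\mumin(t+8)}}.
\]
With probability at least $1-\delta$, simultaneously for all integers
$T\geq2^{17}L_T(\varrho H^2/\mumin+\hstar)$,
\begin{equation}\label{eq:decay_rate}
\norm{\bV_T-\bV^\pi}_\infty
\leq896\sqrt2\sqrt{\frac{\varrho H^3\overline L_TL_T^2}{\mumin(T+8)}}
 +\frac{8192\varrho H^3\overline L_T}{\mumin(T+8)}.
\end{equation}
\end{theorem}

The schedule is that of \citet[Theorem~3.4]{peng2026td}, and the right side
of \eqref{eq:decay_rate} is smaller than the bound stated there. In
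particular, for $0<\varepsilon\leq1$, every iterate beyond a time of order
\eqref{eq:intro_rate} is $\varepsilon$-accurate on this event.

\section{One-Step Analysis}
\label{Section:onestep}
\subsection{Reduction to the upper run}

Call the process with $S_0\sim\bmu$ and $\bV_0=H\bone$ the \emph{upper run}.
It is enough to bound its upper tail, one coordinate at a time.

\begin{lemma}[Reduction]\label{lemma:reduction}
Suppose the upper run satisfies $\PB(\Delta_T(i)>\varepsilon)\leq\alpha$ for
all $i$, both with the rewards $R_t$ and with the rewards $1-R_t$. Then, for
every admissible initialization,
$\PB_{\bnu}(\norm{\bDelta_T}_\infty>\varepsilon)\leq2d\alpha/\mumin$.
\end{lemma}
\begin{proof}
On the same trajectory, start $\underline{\bV}_t$ from $\bm0$ and
$\overline{\bV}_t$ from $H\bone$. Order preservation gives
$\underline{\bV}_T\leq\bV_T\leq\overline{\bV}_T$. Since $H=1+\gamma H$, the
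process $H\bone-\underline{\bV}_t$ follows \eqref{eq:update} from $H\bone$
with rewards $1-R_t$, whose value function is $H\bone-\bV^\pi$. Hence each of
the $2d$ events $\{\overline V_T(i)>V^\pi(i)+\varepsilon\}$ and
$\{\underline V_T(i)<V^\pi(i)-\varepsilon\}$ has probability at most $\alpha$
when $S_0\sim\bmu$. These events depend only on the trajectory and
$\bnu\leq\bmu/\mumin$, so each has probability at most $\alpha/\mumin$ when
$S_0\sim\bnu$.
\end{proof}

From now on we consider only the upper run. Our estimates hold for all
rewards in $[0,1]$, and so cover both cases in the lemma.

\subsection{A convex test function}

Take the parameters of Theorem~\ref{theorem:main}, and put
$\lambda\coloneqq9L/(8\varepsilon)$ and $\omega\coloneqq\eta\varrho H$.
By \eqref{eq:update}, one update moves a coordinate by at most $\omega$.
The bound on $\eta$ and $L>2$ give $H\omega\leq\varepsilon/9$ and
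\begin{equation}\label{eq:small}
\eta\varrho\leq\tfrac14,\qquad
\lambda\omega\leq\tfrac14,\qquad
\lambda^2\eta\varrho H^2\leq\tfrac14,\qquad
\lambda(\varepsilon-H\omega)\geq L.
\end{equation}
Define
\[
\phi(z)\coloneqq
\begin{cases}
e^{\lambda(z-\varepsilon)},&z\leq\varepsilon,\\
1+\lambda(z-\varepsilon),&z\geq\varepsilon.
\end{cases}
\]
The last inequality in \eqref{eq:small} shows that
$\phi(H\omega)\leq e^{-L}$ and $\phi(H+\omega)\leq\lambda H$. The function
$\phi$ is positive, $C^1$, and piecewise $C^2$, with
\begin{equation}\label{eq:phi}
\phi(\varepsilon)=1,\qquad
0\leq\phi'\leq\lambda\phi,\qquad
0\leq\phi''\leq\lambda^2\phi.
\end{equation}
In particular, $\phi(z+u)\leq e^{1/3}\phi(z)\leq\frac32\phi(z)$ whenever
$\lambda|u|\leq\frac13$. Taylor's formula therefore gives, for
$0\leq v\leq\frac14$ and $\lambda|u|\leq\frac14$,
\begin{equation}\label{eq:taylor}
(1-v)\,\phi\Bigl(z+\frac u{1-v}\Bigr)
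\leq(1-v)\phi(z)+u\phi'(z)+\lambda^2u^2\phi(z).
\end{equation}

\subsection{Three inequalities for conditional means}

We add $\omega$ to the coordinate about to be updated, which pays in advance
for its move. Set
\[
Z_t(i)\coloneqq\phi\bigl(\Delta_t(i)+\omega\ind_{\{S_t=i\}}\bigr),\qquad
f_t(i,x)\coloneqq\E[Z_t(i)\mid S_t=x],\qquad
m_t\coloneqq\max_{i,x}f_t(i,x).
\]
We also use $g_t(i)\coloneqq\E\,\phi(\Delta_t(i)+\omega)$, whose increments
will telescope. Markov's inequality and $\phi(z+\omega)\leq\frac32\phi(z)$
give
\begin{equation}\label{eq:markov}
\PB(\Delta_t(i)>\varepsilon)\leq m_t,\qquad
0\leq g_t(i)\leq\frac32\sum_x\mu(x)f_t(i,x).
\end{equation}

\begin{lemma}[One-step inequalities]\label{lemma:onestep}
For every $t\geq0$, we have $f_{t+1}\leq f_t$. Moreover, for every state $i$,
\begin{align}
f_{t+1}(i,x)&\leq\sum_yP^\star(x,y)f_t(i,y)\qquad\text{for }x\ne i,
 \label{eq:off}\\
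\frac{g_{t+1}(i)-g_t(i)}{\eta\mu(i)}
&\leq\gamma\sum_jQ(i,j)f_t(j,i)-f_t(i,i)
 +\frac{e^{-L}}H+\frac{\sigma^2(i)}{4H^2}f_t(i,i).
 \label{eq:diag}
\end{align}
\end{lemma}
\begin{proof}
Start a second run at time $1$ from $\bV'_1=H\bone\geq\bV_1$, on the same
trajectory. Then $\bV_{t+1}\leq\bV'_{t+1}$. By stationarity,
$(\bV'_{t+1},S_{t+1})$ has the law of $(\bV_t,S_t)$. Since $\phi$ is
increasing, $f_{t+1}\leq f_t$.

Next, $\Delta_{t+1}(i)\leq\Delta_t(i)+\omega\ind_{\{S_t=i\}}$, so
$Z_{t+1}(i)\leq Z_t(i)$ whenever $S_{t+1}\ne i$. As $Z_t(i)$ is
$\gF_t$-measurable, for $x\ne i$ we obtain
\[
\mu(x)f_{t+1}(i,x)\leq\E[Z_t(i)P(S_t,x)]=\sum_y\mu(y)P(y,x)f_t(i,y),
\]
which is \eqref{eq:off}.

Finally, work on $\{S_t=i\}$, and write $v=\eta W_t$ and
$z=\Delta_t(i)+\omega$, so that $\phi(z)=Z_t(i)$. By \eqref{eq:error},
\[
\Delta_{t+1}(i)+\omega
=(1-v)\Bigl(z+\frac{v\xi_t}{1-v}\Bigr)
 +v\gamma\cdot\Delta_t(S_{t+1})+\frac vH\cdot H\omega.
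\]
The weights $1-v$, $v\gamma$, and $v/H$ sum to one. Apply Jensen's
inequality, and then \eqref{eq:taylor} with $u=v\xi_t\in[-\omega,\omega]$.
Using $\phi(\Delta_t(j))\leq Z_t(j)$ and $\lambda^2v\leq1/(4H^2)$, we get
\[
\phi(\Delta_{t+1}(i)+\omega)-\phi(z)
\leq\eta W_t\brc{\gamma Z_t(S_{t+1})-Z_t(i)+\frac{e^{-L}}H
 +\xi_t\phi'(z)+\frac{\xi_t^2}{4H^2}Z_t(i)}.
\]
Condition on $\gF_t$ using \eqref{eq:weights} and \eqref{eq:noise}; the term
containing $\phi'(z)$ vanishes. Coordinate $i$ does not move outside
$\{S_t=i\}$, so integrating over this event, which has probability $\mu(i)$,
proves \eqref{eq:diag}.
\end{proof}

The last term of \eqref{eq:diag} will be absorbed using the following bound,
which is the source of the cubic dependence on $H$.

\begin{lemma}[Accumulated variance]\label{lemma:variance}
$(\bI-\gamma\bQ)^{-1}\bm\sigma^2\leq H^2\bone$.
\end{lemma}
\begin{proof}
For $R\in[0,1]$ and real $y$, convexity gives
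$(R+\gamma y)^2\leq(1-\gamma)(HR)^2+\gamma y^2\leq H+\gamma y^2$.
With $U(i)\coloneqq V^\pi(i)^2$, it follows that
\[
\sigma^2(i)
=\E\bigl[W_t(R_t+\gamma V^\pi(S_{t+1}))^2\bigm|S_t=i\bigr]-U(i)
\leq H-\bigl((\bI-\gamma\bQ)\bm U\bigr)(i).
\]
Apply $(\bI-\gamma\bQ)^{-1}$, which is nonnegative with row sums $H$, and use
$\bm U\geq\bm0$.
\end{proof}

\section{A Maximum Principle}
\label{Section:maximum}
After averaging in time, \eqref{eq:off} and \eqref{eq:diag} become two
inequalities for one deterministic array. We first bound any array that
satisfies them.

\subsection{Hitting times and a deterministic comparison}

\begin{lemma}[Hitting-time identities]\label{lemma:hitting}
Let $a(i)\coloneqq\sum_x\mu(x)h_i^\star(x)\in[0,\hstar]$. For all $i,j$,
\[
h_j^\star(i)=h_i(j)+a(j)-a(i),\qquad
\sum_jQ(i,j)h_i(j)\leq\frac\varrho{\mumin}.
\]
\end{lemma}
\begin{proof}
The vector $(\bI-\bP)h_i$ equals one away from $i$ and has $\bmu$-mean zero.
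The same holds for the reverse chain. Writing $\be_i$ for the $i$th
coordinate vector, we thus have
\[
(\bI-\bP)h_i=\bone-\be_i/\mu(i),\qquad
(\bI-\bP^\star)h_j^\star=\bone-\be_j/\mu(j).
\]
The first equation at $i$ reads $\sum_jP(i,j)h_i(j)=1/\mu(i)-1$, and
$\bQ\leq\varrho\bP$ gives the inequality. Now take the $L^2(\bmu)$ inner
product of the first equation with $h_j^\star$, and of the second with $h_i$.
The left sides agree because $\bP^\star$ is the adjoint of $\bP$. Hence
$a(j)-h_j^\star(i)=\bmu^\top h_i-h_i(j)$, and the case $j=i$ shows that
$\bmu^\top h_i=a(i)$.
\end{proof}

\begin{lemma}[Maximum principle]\label{lemma:maximum}
Let $c\geq0$, $0\leq\kappa<1$, and $\bm\beta\in\RB^d$. Suppose
$F:\gS\times\gS\to\RB$ satisfies, for all $i$ and all $x\ne i$,
\begin{equation}\label{eq:system}
F(i,x)\leq c+\sum_yP^\star(x,y)F(i,y),\qquad
F(i,i)\leq\beta(i)+\kappa\sum_jQ(i,j)F(j,i).
\end{equation}
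Then
\[
\max F\leq\norm{(\bI-\kappa\bQ)^{-1}\bm\beta}_\infty
 +c\prn{\frac{\kappa\varrho}{(1-\kappa)\mumin}+2\hstar}.
\]
\end{lemma}
\begin{proof}
The function $u=F(i,\cdot)-ch_i^\star$ satisfies $u\leq\bP^\star u$ away from
$i$. If it is maximal at some $x\ne i$, it is therefore maximal at every
$\bP^\star$-successor of $x$. By irreducibility it is maximal at $i$, that is,
\begin{equation}\label{eq:row}
F(i,x)\leq F(i,i)+ch_i^\star(x)\qquad\text{for all }i,x.
\end{equation}
Put $G(i)\coloneqq F(i,i)+ca(i)$. By \eqref{eq:row} and
Lemma~\ref{lemma:hitting}, $F(j,i)\leq G(j)-ca(i)+ch_i(j)$. Substituting this
in the second inequality of \eqref{eq:system} gives
\[
\bm G\leq\bm\beta+\kappa\bQ\bm G
 +c\prn{(1-\kappa)\hstar+\frac{\kappa\varrho}{\mumin}}\bone.
\]
Solve for $\bm G$ using $(\bI-\kappa\bQ)^{-1}$, which is nonnegative with row
sums $(1-\kappa)^{-1}$. The claim follows because
$\max F\leq\max G+c\hstar$ by \eqref{eq:row}.
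\end{proof}

\subsection{Proof of the constant-step theorem}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Fix $s\geq0$ and set
\[
F\coloneqq\frac1n\sum_{t=s}^{s+n-1}f_t,\qquad
M\coloneqq\max F,\qquad c\coloneqq\frac{m_s}n.
\]
Average \eqref{eq:off} and \eqref{eq:diag} over this block. The telescoping
terms obey $(f_s-f_{s+n})/n\leq c$ and, by \eqref{eq:markov},
$(g_s-g_{s+n})/n\leq3c/2$. Thus $F$ satisfies \eqref{eq:system} with
$\kappa=\gamma$ and
\[
\beta(i)=\frac{3c}{2\eta\mumin}+\frac{e^{-L}}H+\frac{\sigma^2(i)}{4H^2}M.
\]
Lemmas~\ref{lemma:maximum} and~\ref{lemma:variance}, the bound
$\varrho\leq1/(4\eta)$, and the definition of $n$ give
\[
M\leq e^{-L}+\frac M4+2c\prn{\frac H{\eta\mumin}+\hstar}
 \leq e^{-L}+\frac M4+\frac{m_s}4.
\]
Since $f_t$ is nonincreasing in $t$, we have $m_{s+n}\leq M$. Therefore
\[
m_{s+n}\leq\frac43e^{-L}+\frac13m_s.
\]
Iterating from $m_0\leq\phi(H+\omega)\leq\lambda H$ yields
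$m_T\leq m_{nk}\leq2e^{-L}+3^{-k}\lambda H$ for every $T\geq nk$.
By \eqref{eq:markov}, Lemma~\ref{lemma:reduction}, and the definitions of $L$
and $k$,
\[
\PB_{\bnu}\prn{\norm{\bDelta_T}_\infty>\varepsilon}
\leq\frac{2d}{\mumin}\prn{2e^{-L}+3^{-k}\lambda H}
\leq\frac\delta2+\frac\delta2\cdot\frac{9L}8\Bigl(\frac23\Bigr)^k.
\]
Those definitions also give $k\geq3$ and $L\leq(k+1)\log2\leq k$. Since
$9k/8\leq(3/2)^k$ for $k\geq3$, the right side is at most $\delta$.
\end{proof}

\section{Discussion}
\label{Section:discussion}
With Markovian data, the noise in an update is correlated with the next
state. The proof never has to estimate this correlation. In \eqref{eq:diag}
the next state is averaged out, so the noise is centered. In \eqref{eq:off}
the next state is fixed, and we use only that the update is at most $\omega$.
The price is a bias $H\omega=\eta\varrho H^2$, which is of order at most
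$\varepsilon^2$. The hitting time multiplies only the boundary term $c$ of a
time average, which explains why it affects the block length but not the
step size.

We have treated the two guarantees for scalar TD learning with deterministic
steps. The lower bounds, the data-driven step-size rule, and the extensions
to other prediction problems in \citet{peng2026td} are separate results and
are not reproved here.

\begin{thebibliography}{99}
\setlength{\itemsep}{2pt}

\bibitem[Azar et~al.(2013)]{azar2013}
M.~G. Azar, R.~Munos, and H.~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a
generative model. \emph{Machine Learning}, 91(3):325--349, 2013.

\bibitem[Beveridge and Lov\'asz(2010)]{beveridge2010exit}
A.~Beveridge and L.~Lov\'asz.
Exit frequency matrices for finite Markov chains.
\emph{Combinatorics, Probability and Computing}, 19(4):541--560, 2010.

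\bibitem[Chen et~al.(2023)]{chen2023}
Z.~Chen, S.~T. Maguluri, and M.~Zubeldia.
Concentration of contractive stochastic approximation: Additive and
multiplicative noise. arXiv:2303.15740, 2023.

\bibitem[Hajek(1982)]{hajek1982}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with
applications. \emph{Advances in Applied Probability}, 14(3):502--525, 1982.

\bibitem[Hu and Syed(2019)]{hu2019}
B.~Hu and U.~A. Syed.
Characterizing the exact behaviors of temporal difference learning algorithms
using Markov jump linear system theory. arXiv:1906.06781, 2019.

\bibitem[Huo et~al.(2022)]{huo2022}
D.~Huo, Y.~Chen, and Q.~Xie.
Bias and extrapolation in Markovian linear stochastic approximation with
constant stepsizes. arXiv:2210.00953, 2022.

\bibitem[Li et~al.(2022)]{li2022async}
G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen.
Sample complexity of asynchronous Q-learning: Sharper analysis and variance
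reduction. \emph{IEEE Transactions on Information Theory}, 68(1):448--473,
2022.

\bibitem[Li et~al.(2024)]{li2024q}
G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi.
Is Q-learning minimax optimal? A tight sample complexity analysis.
\emph{Operations Research}, 72(1):222--236, 2024.

\bibitem[Loynes(1962)]{loynes1962}
R.~M. Loynes.
The stability of a queue with non-independent inter-arrival and service
times. \emph{Proceedings of the Cambridge Philosophical Society},
58(3):497--520, 1962.

\bibitem[Peng(2026a)]{peng2026td}
Y.~Peng.
Near-minimax-optimal rates for asynchronous TD learning with Markovian data.
arXiv:2609.38880, 2026a.

\bibitem[Peng(2026b)]{peng2026q}
Y.~Peng.
Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026b.

\bibitem[Propp and Wilson(1996)]{propp1996}
J.~G. Propp and D.~B. Wilson.
Exact sampling with coupled Markov chains and applications to statistical
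mechanics. \emph{Random Structures \& Algorithms}, 9(1--2):223--252, 1996.

\bibitem[Sobel(1982)]{sobel1982}
M.~J. Sobel.
The variance of discounted Markov decision processes.
\emph{Journal of Applied Probability}, 19(4):794--802, 1982.

\bibitem[Sutton(1988)]{sutton1988learning}
R.~S. Sutton.
Learning to predict by the methods of temporal differences.
\emph{Machine Learning}, 3:9--44, 1988.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright.
Stochastic approximation with cone-contractive operators: Sharp
$\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

\end{thebibliography}

\clearpage
\appendix

\section{Decreasing Step Sizes}
\label{Appendix:decay}
This appendix proves Theorem~\ref{theorem:decay} by making two changes to the
main proof. The array $f_t$ need no longer decrease, so we use a geometrically
weighted sum that contains $f_T$ as a term. This costs a factor $T$ in the
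failure probability, which $L_T$ absorbs. Also, the schedule does not depend
on $\delta$, so we continue the exponential by a $p$th power to obtain a
stronger drift when $\delta$ is small. This power plays the role of the
higher-power forgetting estimate of \citet[Corollary~E.4]{peng2026td}.

\subsection{Parameters and test function}

Fix an integer $T\geq2^{17}L_T(\varrho H^2/\mumin+\hstar)$, put
$s\coloneqq\lfloor T/2\rfloor$, and in this appendix set
\begin{gather*}
\eta\coloneqq\frac{8192H\overline L_T}{\mumin(T+8)},\qquad
\omega\coloneqq\eta\varrho H,\qquad
\lambda\coloneqq\frac1{4H\sqrt{\varrho\eta}},\qquad
\varepsilon\coloneqq H\omega+\frac{7L_T}{2\lambda},\\
p\coloneqq\frac{L_T}{\overline L_T}\in\Bigl[1,\frac{L_T}2\Bigr],\qquad
q\coloneqq e^{-3L_T},\qquad
\theta\coloneqq\frac{8L_T}T\in\Bigl[\frac2T,\frac12\Bigr].
\end{gather*}
Then $\varepsilon$ is the right side of \eqref{eq:decay_rate}; it may exceed
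one. The condition on $T$ gives $\eta\varrho\leq\omega\leq1/16$, and hence
$\lambda\omega=\sqrt{\eta\varrho}/4\leq1/16$. Since $s+8\geq(T+8)/2$, the
minimum defining $\eta_t$ is attained by its second entry for $s\leq t\leq T$.
As $\overline L_t$ increases and $\overline L_t/(t+8)$ decreases,
\begin{equation}\label{eq:steps}
\eta/2=\eta_T\leq\eta_t\leq\eta\quad(s\leq t\leq T),\qquad
\frac{\eta_t}{\eta_{t-1}}\geq1-\frac1{t+8}\geq1-\theta\quad(s<t\leq T).
\end{equation}

Let $\phi(z)=e^{\lambda(z-\varepsilon)}$ for $z\leq\varepsilon$ and
$\phi(z)=(1+\lambda(z-\varepsilon)/p)^p$ for $z\geq\varepsilon$, and define
$Z_t,f_t,m_t,g_t$ for the upper run as before. This function satisfies
\eqref{eq:phi}, so \eqref{eq:taylor} and \eqref{eq:markov} hold. So does
\eqref{eq:off} for $s\leq t\leq T$, because its proof needs only that $\phi$
increases and that an update is at most $\omega$. Since $\eta\geq1/(T+8)$, we
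have $1+\lambda H\leq T+8\leq e^{\overline L_T}$, and thus
\begin{equation}\label{eq:crude}
f_t,\ g_t\leq\phi(H+\varepsilon)\leq(1+\lambda H)^p\leq e^{L_T}.
\end{equation}
The additional property we need is
\begin{equation}\label{eq:power}
(H\omega-z)\phi'(z)+p\phi(z)\leq q\qquad\text{for all }z\in\RB.
\end{equation}
For $z\leq\varepsilon$, the left side is $ue^{\lambda(z-\varepsilon)}$ with
$u=p+\lambda(H\omega-z)$, and $u\leq e^u$ bounds it by $e^{p-7L_T/2}\leq q$.
For $z\geq\varepsilon$, it equals $(p-7L_T/2)\phi'(z)/\lambda\leq0$.

\subsection{The diagonal inequality}

Let $s\leq t\leq T$. On $\{S_t=i\}$, write $v=\eta_tW_t$,
$z=\Delta_t(i)+\omega$, and $\zeta=\xi_t+\omega-z/H$. By \eqref{eq:error},
\[
\Delta_{t+1}(i)+\omega
=(1-\gamma v)\Bigl(z+\frac{v\zeta}{1-\gamma v}\Bigr)
 +\gamma v\,\Delta_t(S_{t+1}).
\]
Here $|\omega-z/H|=|\gamma\omega-\Delta_t(i)/H|\leq17/16$, so
$|\zeta|\leq3H$ and $\lambda|v\zeta|\leq3\lambda\omega\leq1/4$. Jensen's
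inequality, \eqref{eq:taylor}, and $\lambda^2v\leq1/(16H^2)$ give
\[
\phi(\Delta_{t+1}(i)+\omega)-\phi(z)
\leq\eta_tW_t\brc{\gamma Z_t(S_{t+1})-\gamma Z_t(i)
 +\zeta\phi'(z)+\frac{\zeta^2}{16H^2}Z_t(i)}.
\]
By \eqref{eq:weights} and \eqref{eq:noise},
$\E[W_t\zeta\mid\gF_t]=(H\omega-z)/H$ and
$\E[W_t\zeta^2\mid\gF_t]\leq\sigma^2(i)+2$. Taking expectations and using
\eqref{eq:power}, we obtain, with $r\coloneqq\gamma+p/H\geq1$,
\begin{equation}\label{eq:diag_decay}
\frac{g_{t+1}(i)-g_t(i)}{\eta_t\mu(i)}
\leq\gamma\sum_jQ(i,j)f_t(j,i)-rf_t(i,i)
 +\frac qH+\frac{\sigma^2(i)+2}{16H^2}f_t(i,i).
\end{equation}

\subsection{Proof of Theorem~\ref{theorem:decay}}

\begin{proof}
Set
\[
w_t\coloneqq(1-\theta)^{T-t},\qquad
F\coloneqq\sum_{t=s}^Tw_tf_t,\qquad
M\coloneqq\max F,\qquad c\coloneqq q+\theta M.
\]
We have $\sum_tw_t\leq1/\theta$ and $w_s\leq e^{-4L_T}$, so
$w_sf_s\leq q$ and $w_sg_s\leq q$ by \eqref{eq:crude}. For $s<t\leq T$ we
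have $w_t-w_{t-1}=\theta w_t$, and \eqref{eq:steps} gives
$w_t/\eta_t-w_{t-1}/\eta_{t-1}\leq2\theta w_t/\eta_T$. Sum by parts, drop the
nonpositive terminal terms, and use \eqref{eq:markov} to obtain
\[
\sum_{t=s}^Tw_t(f_t-f_{t+1})\leq q+\theta M=c,\qquad
\sum_{t=s}^T\frac{w_t}{\eta_t}(g_t-g_{t+1})
 \leq\frac{q+3\theta M}{\eta_T}\leq\frac{3c}{\eta_T}.
\]
The weighted sums of \eqref{eq:off} and \eqref{eq:diag_decay} therefore show
that $F$ satisfies \eqref{eq:system} with
\[
\kappa=\frac\gamma r,\qquad
\beta(i)=\frac1r\brc{\frac{3c}{\eta_T\mumin}+\frac q{\theta H}
 +\frac{\sigma^2(i)+2}{16H^2}M}.
\]
The matrix $r^{-1}(\bI-\kappa\bQ)^{-1}$ has row sums $H/p$ and is entrywise
at most $(\bI-\gamma\bQ)^{-1}$. Also $\kappa/(1-\kappa)\leq H/p$ and
$\varrho\leq1/\eta_T$. Lemmas~\ref{lemma:maximum} and~\ref{lemma:variance}
now yield
\[
M\leq\frac q\theta+\frac3{16}M+cK,\qquad
K\coloneqq\frac{4H}{p\eta_T\mumin}+2\hstar=\frac{T+8}{1024L_T}+2\hstar.
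\]
The condition on $T$ gives $\theta K\leq2^{-6}+2^{-13}\leq1/16$, so
$cK\leq q/(16\theta)+M/16$. Hence
\[
m_T\leq M\leq2q/\theta\leq Tq.
\]
By \eqref{eq:markov} and Lemma~\ref{lemma:reduction}, the bound
\eqref{eq:decay_rate} fails at time $T$ with probability at most
$2dTq/\mumin\leq\delta/(T+8)^2$. These probabilities sum over $T$ to less
than $\delta$.
\end{proof}

\end{document}
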